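# Generalization Bounds without a Prior for Adversarial Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian bounds of Mbacke, Clerc and Germain score a generator by the expected distance between the training set and a fresh batch of its samples. We ask how far this empirical risk can be overfitted when the KL term is unconstrained. For the Wasserstein distance, the answer is a universal constant factor: on any bounded metric space, every generator's population risk is at most six times its empirical risk, plus $O(n^{-1/2})$. With $\kappa n$ fake samples, the optimal factor is $\sqrt{2\pi\kappa}+O(1)$. For a restricted critic family no such bound need hold, but a Lipschitz head on two critics restores one. At empirical risk $r$, the optimal factor is then of order $\log(1/r)/\log\log(1/r)$, and a head on $\log(1/r)$ critics makes it constant.

## 1. Introduction

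A generative adversarial network (GAN) is trained by comparing two finite samples. The real sample is fixed, while the fake sample is redrawn at every step. Mbacke et al. (2023) build this asymmetry into their empirical risk, which averages the discrepancy between the two samples over the fake one. They bound the generalization error of this risk by a KL divergence between a posterior and a prior on generators.

**Motivation.** Their bounds contain no measure of the critic's complexity, and they suggest that this complexity is already contained in the risks. If that remains true for a generator chosen after seeing the data, the KL term should be dispensable too.

In supervised learning this would be hopeless, since a predictor that memorizes has zero training error. A generator that memorizes is in a different position. A batch of $n$ independent draws from $n$ training points misses about $n/e$ of them, and a strong critic notices. However, a generator may do something cleverer than memorizing, such as moving its samples to reduce their fluctuations. We therefore ask: *by what factor can an arbitrary generator overfit this empirical risk?*

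### 1.1. Notations and Preliminaries

Let $(\mathcal X,d)$ be a Polish metric space and $\mathrm{Lip}_1$ its set of 1-Lipschitz functions. We write $Pf=\int f\,dP$ and
$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|,$$
so that $W_1=d_{\mathrm{Lip}_1}$. Critic families are symmetric, meaning $\mathcal F=-\mathcal F$, and all suprema are assumed measurable. The letter $C$ denotes a universal constant whose value may change.

**Risks.** The training set $S=(x_1,\dots,x_n)$ is iid from $P$, with empirical measure $P_n$. We identify a generator with its output distribution $Q$, and write $Q_m$ for the empirical measure of $m$ fresh draws from it. With $P_n'$ an independent copy of $P_n$, the empirical and population risks of Mbacke et al. are
$$\widehat{\mathcal R}_{\mathcal F}(Q)=\mathbb E_{Q_n}\,d_{\mathcal F}(P_n,Q_n),\qquad \mathcal R_{\mathcal F}(Q)=\mathbb E_{P_n',Q_n}\,d_{\mathcal F}(P_n',Q_n).$$
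When $\mathcal F=\mathrm{Lip}_1$ and the fake batch has size $m$, we denote them by $\widehat{\mathcal W}_m(Q)$ and $\mathcal W_m(Q)$.

**Generalization.** Set $\Gamma_{\mathcal F}(S)=\mathbb E_{P_n'}\,d_{\mathcal F}(P_n',P_n)$. For any batch size, Jensen's inequality and the triangle inequality give
$$d_{\mathcal F}(P_n,Q)\le\widehat{\mathcal R}_{\mathcal F}(Q),\qquad d_{\mathcal F}(P,Q)\le\mathcal R_{\mathcal F}(Q),\tag{1}$$
$$\mathcal R_{\mathcal F}(Q)\le\widehat{\mathcal R}_{\mathcal F}(Q)+\Gamma_{\mathcal F}(S),\qquad d_{\mathcal F}(P,Q)\le d_{\mathcal F}(P_n,Q)+\Gamma_{\mathcal F}(S).\tag{2}$$
The question is thus whether some generator has an empirical risk much smaller than $\Gamma_{\mathcal F}(S)$.

### 1.2. Related Works

Existing bounds for GANs pay for a parameter count (Arora et al., 2017), a Rademacher complexity (Zhang et al., 2018), an intrinsic dimension (Schreuder et al., 2021; Chakraborty and Bartlett, 2024), or a divergence from a prior (Mbacke et al., 2023). Recent bounds for discriminator-refined models also keep a Rademacher term (Husain et al., 2026). Arora et al. show that the Wasserstein distance does not generalize additively in high dimension. We show that it always generalizes multiplicatively.

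One can obtain a prior-free certificate from (2) by adding a data-dependent penalty, such as the maximum discrepancy of Bartlett et al. (2002). Our results say that the training objective already dominates such a penalty, whatever the generator does.

The closest precedent concerns the single generator $Q=P_n$. Its empirical risk is the bootstrap penalty, which controls the expected sampling error up to a factor tending to $e$ (Fromont, 2007). Combining this with the stability of the sampling error under $W_1$ perturbations (Boedihardjo, 2025, Lemma 2.7) would give our Wasserstein bound at $m=n$ with a larger constant, although we have not seen this stated. That route misses the optimal coefficient. It also relies on a coupling of $P_n$ and $Q$, which restricted critics do not provide.

For restricted critics we use the Bernoulli theorem of Bednorz and Latała (2014). We also borrow two chaining devices, truncated distances and stopping at the first large increment (Ossiander, 1987; Talagrand, 2021). Bednorz and Martynek (2019) compare Bernoulli processes whose increments are dominated. Our comparison must tolerate an additive error at every scale, and we determine how these errors accumulate. The distances involved are nonlinear versions of max-sliced Wasserstein distances, whose sampling error Boedihardjo (2024) bounds by Gaussian averages. We use them in the other direction, to control Rademacher averages.

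### 1.3. Our Contributions

First, we prove a Wasserstein bound that holds simultaneously for all generators, with no prior and no complexity term. Its coefficient on the empirical risk is asymptotically optimal. Second, we treat arbitrary bounded critic families equipped with a Lipschitz head on $k$ critics. We show that $k=1$ gives no guarantee, and we find the optimal order of the overfitting factor for every fixed $k\ge2$ and for a wide range of growing $k$. The main tool is a new stability inequality for Rademacher averages (Lemma A.3).

## 2. PAC-Bayesian Bounds and Bernoulli Processes

Our point of comparison is the following result.

**Theorem 2.1** (Mbacke et al., 2023). *Let $\mathcal F\subseteq\mathrm{Lip}_1$ and let $\mathcal X$ have diameter $\Delta$. Fix a prior $\pi$ on generators and $\lambda>0$. With probability at least $1-\delta$, every $\rho$ equivalent to $\pi$ satisfies*
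$$\mathbb E_{Q\sim\rho}\big[\mathcal R_{\mathcal F}(Q)-\widehat{\mathcal R}_{\mathcal F}(Q)\big]\le\frac{\mathrm{KL}(\rho\|\pi)+\log(1/\delta)}{\lambda}+\frac{\lambda\Delta^2}{4n}.$$

The right-hand side is at least $\Delta\sqrt{\mathrm{KL}(\rho\|\pi)/n}$. The bound is therefore vacuous once the KL term reaches $n$, however small the empirical risk is.

We will need the Bernoulli theorem, stated here in combination with the majorizing measure theorem. Throughout, $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ is a vector of independent uniform signs.

**Theorem 2.2** (Bednorz and Latała, 2014; Talagrand, 2021). *There is a universal constant $C_0$ with the following property. Let $T\subset\mathbb R^n$ be finite and put $B=C_0\,\mathbb E\max_{t\in T}\langle\epsilon,t\rangle$. There are decompositions $t=u(t)+w(t)$ and successively finer partitions $(\mathcal A_j)_{j\ge0}$ of $T$, with $|\mathcal A_j|\le2^{2^j}$, such that for every $t\in T$,*
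$$\|w(t)\|_1\le B,\qquad\sum_{j\ge0}2^{j/2}D_j(t)\le B.$$
*Here $A_j(t)$ is the cell of $\mathcal A_j$ containing $t$, and $D_j(t)$ is the Euclidean diameter of $u(A_j(t))$.*

## 3. Prior-Free Bounds for Generative Models

The upper bounds below hold on a single event for all probability measures $Q$. They therefore cover any training algorithm, and can be averaged over any posterior.

### 3.1. Bounds for Wasserstein generative models

Throw $m$ balls independently and uniformly into $n\ge2$ bins, and let $N_1,\dots,N_n$ be the counts. Define
$$\beta_{m,n}=\frac{2m}{\mathbb E\min_{c\in\mathbb R}\sum_i|N_i-c|}.$$
Lemma A.1 shows that $\beta_{n,n}\le en/(n-3)$ for $n\ge4$, and that for each integer $\kappa\ge1$,
$$\lim_{n\to\infty}\beta_{\kappa n,n}=\beta_\kappa:=\kappa!\,(e/\kappa)^\kappa.$$

**Theorem 3.1.** *Let $\mathcal X$ have diameter $\Delta<\infty$, let $n\ge2$ and $\delta\in(0,1)$, and put $\xi=3\Delta\sqrt{\log(1/\delta)/(2n)}$. With probability at least $1-\delta$ over $S$, for every generator $Q$ and every $m\ge1$:*

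*(i)* $\ \mathcal W_m(Q)-\widehat{\mathcal W}_m(Q)\le2W_1(P_n,Q)+\beta_{m,n}\widehat{\mathcal W}_m(Q)+\xi$;

*(ii)* $\ W_1(P,Q)\le3W_1(P_n,Q)+\beta_{m,n}\widehat{\mathcal W}_m(Q)+\xi$.

*In particular, if $n\ge32$,*
$$W_1(P,Q)\le\mathcal W_n(Q)\le6\,\widehat{\mathcal W}_n(Q)+\xi.\tag{3}$$

*Proof Idea.* Assign each fake sample to a training point using an optimal coupling of $Q$ and $P_n$. Split the training set into the half that received more fake samples and the half that received fewer. This split is uniformly random, whatever $Q$ is. Unless $Q$ is far from $P_n$, the critic that best separates the two halves also separates the fake batch from the training set. Finally, the distance between two random halves controls $\Gamma_{\mathrm{Lip}_1}(S)$. See Section A.2. $\square$

**Proposition 3.2.** *There are finite metric spaces of diameter $3$ and distributions $P$, depending on $n$, for which the following hold on an event of probability tending to one.*

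*(i) The generator $Q=P_n$ has $W_1(P,Q)\to2$ and $\widehat{\mathcal W}_{\kappa n}(Q)\to2/\beta_\kappa$ for every integer $\kappa\ge1$.*

*(ii) Another generator has $W_1(P,Q)\ge\frac52-o(1)$ and $\widehat{\mathcal W}_n(Q)\le2e^{-1/2}-\frac12$.*

By (i), the coefficient $\beta_\kappa$ in Theorem 3.1(ii) cannot be lowered, even if the coefficient $3$ is made arbitrarily large.

### 3.2. Bounds for restricted critic families

Now let $\mathcal F$ be any symmetric family of functions $\mathcal X\to[-1,1]$. This includes total variation critics and, after centering and scaling, all Lipschitz families on a bounded space.

Inequality (3) can fail completely here. Let $P$ be uniform on the vertices of the probability simplex in $\mathbb R^{n^2}$, and use the critics $\langle v,\cdot\rangle$ with $\|v\|_\infty\le1$. The generator that always outputs the sample mean has empirical risk zero, while $d_{\mathcal F}(P,Q)\ge2-2/n$.

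A small enlargement of the critic prevents this. Define
$$\mathcal F_k=\big\{\psi(f_1,\dots,f_k):\ f_1,\dots,f_k\in\mathcal F,\ \psi:\mathbb R^k\to\mathbb R\text{ is 1-Lipschitz for }\|\cdot\|_\infty\big\}.$$
Then $\mathcal F\subseteq\mathcal F_k$. If $\mathcal F\subseteq\mathrm{Lip}_1$, then $\mathcal F_k\subseteq\mathrm{Lip}_1$, so $\mathcal F_k$ is still a Wasserstein GAN critic family.

**Theorem 3.3.** *With probability at least $1-\delta$ over $S$, for every generator $Q$ and all integers $k,K\ge2$,*
$$d_{\mathcal F}(P,Q)\le\mathcal R_{\mathcal F}(Q)\le C\left(K\,\widehat{\mathcal R}_{\mathcal F_k}(Q)+K^{-kK}+\sqrt{\frac{\log(2/\delta)}{n}}\right).$$

*Proof Idea.* A small empirical risk forces two fake batches to be close, so the centered critics have a small Rademacher average on fake data. Theorem 2.2 turns this into approximations of each critic at a sequence of scales, which we space by a factor $K$. The approximation cost over $k-1$ scales is comparable to a Lipschitz function of $k$ critics, with a Lipschitz constant independent of $k$. One element of $\mathcal F_k$ therefore transfers all these scales to the real data. After $4K$ such transfers, we bound the Rademacher average on $S$ by chaining. See Section A.3. $\square$

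The loss incurred by these repeated transfers is unavoidable.

**Theorem 3.4.** *For each statement below, there are finite spaces $\mathcal X$, symmetric $[-1,1]$-valued families $\mathcal F$ and distributions $P$, depending on $n$ but not on $S$, and generators $Q^S$, such that the statement holds with probability tending to one as $n\to\infty$.*

*(i)* $\ \widehat{\mathcal R}_{\mathcal F_1}(Q^S)\le2/\sqrt n$ *and* $d_{\mathcal F}(P,Q^S)\ge1-1/n$.

*(ii) For given integers $L\ge k\ge2$ and given $0<r\le L^{-16L}$,*
$$\widehat{\mathcal R}_{\mathcal F_k}(Q^S)\le r\qquad\text{and}\qquad d_{\mathcal F}(P,Q^S)\ge\frac{Lr}{48k}.$$

*Proof Idea.* In (ii), the critics are the leaves of a tree of depth $L$, and each level contributes equally to the overfitting. A tuple of critics can detect the generator only at the nodes where its members branch apart. A tuple of $k$ leaves has at most $k-1$ such nodes. See Section A.4. $\square$

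### 3.3. Size of the overfitting factor

Let $C_\kappa$ be the infimum of the constants $c$ such that, with probability at least $1/2$, every generator satisfies $\mathcal W_{\kappa n}(Q)\le c\,\widehat{\mathcal W}_{\kappa n}(Q)+o(1)\Delta$. The $o(1)$ term must be uniform over $\mathcal X$ and $P$ as $n\to\infty$. Theorem 3.1, Proposition 3.2 and (1) give $\beta_\kappa\le C_\kappa\le\beta_\kappa+3$. With Stirling's formula and Proposition 3.2(ii), we obtain
$$C_\kappa=\sqrt{2\pi\kappa}+O(1),\qquad3.5<C_1\le3+e.$$
Larger fake batches thus weaken the protection against overfitting, at a square-root rate.

For restricted critics, let $c_k(r)$ be the infimum of the constants $c$ such that $\widehat{\mathcal R}_{\mathcal F_k}(Q)\le r$ implies $\mathcal R_{\mathcal F}(Q)\le cr+o(1)$, in the same sense and uniformly over $\mathcal F$.

**Corollary 3.5.** *Let $r>0$ be sufficiently small and $\Lambda=\log(1/r)$. Then $c_1(r)\ge1/r$ and, up to universal constants,*
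$$c_k(r)\asymp\frac{\Lambda}{k\log\Lambda}\quad\text{for }2\le k\le\Lambda^{0.9},\qquad c_k(r)\asymp1\quad\text{for }k\ge\Lambda.$$

*Proof.* Apply Theorem 3.3 with $K=\lceil20\Lambda/(k\log\Lambda)\rceil$ in the first range and $K=2$ in the second. In both cases $K^{-kK}\le r$. Theorem 3.4(i) gives the claim for $k=1$. Theorem 3.4(ii), with the largest admissible $L\sim\Lambda/(16\log\Lambda)$, gives the lower bound in the first range. Finally, $c_k(r)\ge1$, as is seen by taking $P=\delta_0$, $Q=\delta_1$ and $\mathcal F=\{\pm r\mathbf 1_{\{1\}}\}$. $\square$

## 4. Conclusion and Future Works

Redrawing the fake batch acts as a complexity penalty. For Wasserstein models no generator can evade it, and the role of the KL term is to bring a bounded factor down to one. For restricted critics the penalty can be evaded, but a head on two critics restores it up to a sharp, slightly sublogarithmic factor. As in Theorem 2.1, our risks involve the exact supremum over critics, so optimization error must be accounted for separately.

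Two gaps remain. We have not determined $C_1$ within $(3.5,\,3+e]$. For $\Lambda^{0.9}<k<\Lambda$, our bounds on $c_k(r)$ may differ by a factor $O(\log\Lambda)$.

## A. Proofs

### A.1. Preliminaries

We use McDiarmid's inequality in the following form. If changing one training point changes $Z(S)$ by at most $c/n$, then $Z\le\mathbb EZ+c\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

**Lemma A.1.** *For $n\ge4$, we have $\beta_{n,n}\le en/(n-3)$. If $m=\kappa n$ for a fixed integer $\kappa\ge1$ and $n\to\infty$, then $\beta_{m,n}\to\beta_\kappa$ and $\frac1m\mathbb E\sum_i|N_i-\kappa|\to2/\beta_\kappa$.*

*Proof.* Let $m=n$ and let $Z$ be the number of empty bins. At most half the bins contain two or more balls, so $0$ or $1$ is a median of the counts. Hence $\min_c\sum_i|N_i-c|=\min(n,2Z)$.

We have $\mathbb EZ=n(1-1/n)^n\in[(n-1)/e,\,n/e]$. The events that two bins are empty are negatively correlated, so $\operatorname{Var}Z\le n/4$. Apply $(z-c)_+\le z^2/(4c)$ with $z=Z-\mathbb EZ$ and $c=n/2-\mathbb EZ\ge n/8$. This gives $\mathbb E(Z-n/2)_+\le1/2$. Therefore $\mathbb E\min(Z,n/2)\ge(n-3)/e$, which is the first claim.

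For $m=\kappa n$, any two counts converge jointly to independent copies of $N\sim\mathrm{Poisson}(\kappa)$. The empirical law of the counts thus converges weakly, in probability, to the law of $N$. Its mean is always $\kappa$, so the convergence also holds in $W_1$. The integer $\kappa$ is a median of $N$ (Choi, 1994). Consequently, both $\min_c\frac1n\sum_i|N_i-c|$ and $\frac1n\sum_i|N_i-\kappa|$ converge in probability to
$$\mathbb E|N-\kappa|=2\kappa^{\kappa+1}e^{-\kappa}/\kappa!=2\kappa/\beta_\kappa.$$
Both are bounded by $2\kappa$, so their expectations converge. $\square$

### A.2. Proofs of Theorem 3.1 and Proposition 3.2

Let $h=\lfloor n/2\rfloor$. Let $\Sigma$ be the set of vectors in $\{-1,0,1\}^n$ with exactly $h$ entries equal to $1$ and $h$ entries equal to $-1$. For $\sigma$ uniform on $\Sigma$, put
$$\Phi(S)=\mathbb E_\sigma\sup_{f\in\mathrm{Lip}_1}\frac1h\sum_i\sigma_if(x_i).$$

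**Lemma A.2.** *For every $S$, $Q$ and $m$,*
$$\Phi(S)\le2W_1(P_n,Q)+\beta_{m,n}\widehat{\mathcal W}_m(Q).$$

*Proof.* Choose maximizers $f_\sigma$ with $f_{-\sigma}=-f_\sigma$, and set $\phi_i=\mathbb E[f_\sigma\mid\sigma_i=1]\in\mathrm{Lip}_1$. By oddness, $\mathbb Ef_\sigma=0$ and $\mathbb E[f_\sigma\mid\sigma_i]=\sigma_i\phi_i$. Since $\mathbb E\sigma_i^2=2h/n$,
$$\Phi(S)=\frac2n\sum_i\phi_i(x_i).\tag{4}$$

An optimal coupling gives a pair $(I,Y)$ with $I$ uniform on $\{1,\dots,n\}$, $Y\sim Q$, and $\mathbb E\,d(x_I,Y)=W_1(P_n,Q)$. Take independent copies $(I_j,Y_j)_{j\le m}$. Use the $Y_j$ as the fake batch, and put $N_i=|\{j:I_j=i\}|$.

Rank the indices by $N_i$, breaking ties uniformly at random. Set $\sigma_i=1$ on the top $h$ indices, $\sigma_i=-1$ on the bottom $h$, and $\sigma_i=0$ on the remaining index if there is one. Then $\sum_i\sigma_iN_i=\min_c\sum_i|N_i-c|$.

By permutation symmetry, this $\sigma$ is uniform on $\Sigma$. Given $I_1=i$ and the value of $\sigma_i$, it is uniform among the vectors of $\Sigma$ with that $i$-th entry. Symmetry also shows that, for every $i$,
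$$\mathbb E[\sigma_i\mid I_1=i]=\mathbb E\sigma_{I_1}=\frac1m\mathbb E\sum_{i'}\sigma_{i'}N_{i'}=\frac2{\beta_{m,n}}.$$
Finally, $Y_1$ and $\sigma$ are independent given $I_1$. It follows that
$$\widehat{\mathcal W}_m(Q)\ge\mathbb E[Q_mf_\sigma-P_nf_\sigma]=\mathbb Ef_\sigma(Y_1)=\frac2{\beta_{m,n}}\,\mathbb E\phi_{I_1}(Y_1).$$
By (4) and the Lipschitz property, $\mathbb E\phi_{I_1}(Y_1)\ge\Phi(S)/2-W_1(P_n,Q)$. Rearranging proves the lemma. $\square$

*Proof of Theorem 3.1.* Write $\Gamma=\Gamma_{\mathrm{Lip}_1}$. The measure $P_n-P_n'$ is the average of $\frac1h\sum_{i\in A}(\delta_{x_i}-\delta_{x_i'})$ over index sets $A$ of size $h$. By convexity,
$$\mathbb E\Gamma\le\mathbb EW_1(P_h,P_h')=\mathbb E\Phi.$$
Changing $x_i$ changes $\Gamma$ by at most $\Delta/n$, and $\Phi$ by at most $\Delta\,\mathbb E|\sigma_i|/h=2\Delta/n$. McDiarmid's inequality gives $\Gamma\le\Phi+\xi$ with probability at least $1-\delta$.

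This event involves neither $Q$ nor $m$. On it, Lemma A.2 and (2) give (i) and (ii). Inequality (3) follows from (i), (1), and the fact that $en/(n-3)\le3$ for $n\ge32$. $\square$

*Proof of Proposition 3.2.* Let $U$ consist of $n^3$ points at mutual distance $2$, and let $P$ be uniform on $U$. For each $n$-element set $A\subset U$, add a point $c_A$. Place it at distance $1$ from the points of $A$, $3$ from those of $U\setminus A$, and $2$ from the other added points. Every triangle has side lengths $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ or $(2,3,3)$, so this is a metric. We work on the event that the training points are distinct, which has probability at least $1-1/n$.

(i) On $U$, the distance $W_1$ is the $\ell_1$ distance between probability vectors. Thus $W_1(P,P_n)=2-2/n^2$ and $\widehat{\mathcal W}_{\kappa n}(P_n)=\frac1{\kappa n}\mathbb E\sum_i|N_i-\kappa|$. Apply Lemma A.1.

(ii) Take $Q=\frac12(P_n+\delta_{c_S})$. The critic $d(\cdot,c_S)$ gives $W_1(P,Q)\ge\frac52-2/n^2$. Let $N_i'\sim\mathrm{Bin}(n,\frac1{2n})$ count the fake samples equal to $x_i$. Routing every surplus and deficit through $c_S$ costs $\frac1n\sum_i|N_i'-1|$. Its expectation is
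$$\mathbb EN_1'-1+2\,\mathbb P(N_1'=0)\le2e^{-1/2}-\tfrac12.\qquad\square$$

### A.3. Proof of Theorem 3.3

For $x\in\mathcal X^n$, let $P_x$ be its empirical measure, and put
$$b_x(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}\frac1n\sum_i\epsilon_if(x_i).$$

**Lemma A.3** (Stability of Rademacher averages). *Let $\mathcal G$ be any family of functions $\mathcal X\to[-1,1]$. For all $x,y\in\mathcal X^n$ and all integers $k,K\ge2$,*
$$b_x(\mathcal G)\le C\Big(K\big[b_y(\mathcal G)+d_{\mathcal G_k}(P_x,P_y)\big]+K^{-kK}+n^{-1/2}\Big).$$

*Proof.* The left-hand side is a supremum over finite subfamilies, and the right-hand side is monotone in $\mathcal G$. We may therefore assume that $\mathcal G$ is finite. Put
$$\eta=d_{\mathcal G_k}(P_x,P_y),\qquad\zeta=\max(K^{-kK},n^{-1/2}),\qquad L=4K(k-1),\qquad t_\ell=K^{-\ell}/\zeta.$$
Since $L\ge2kK$,
$$t_0\ge1,\qquad1/t_0=\zeta,\qquad t_0\le n\zeta,\qquad t_L\le\zeta.\tag{5}$$
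For $1\le\ell\le L$, define
$$\theta_\ell(s)=\min\big(s^2/t_\ell,\ |s|,\ t_{\ell-1}\big).$$
All sums over $\ell$ run from $1$ to $L$ unless stated otherwise.

*Step 1: approximations on $y$.* Apply Theorem 2.2 to the vectors $(f(y_i))_{i\le n}$, and pull the decompositions and partitions back to $\mathcal G$. Here $B=C_0nb_y(\mathcal G)$.

Let $j_\ell(f)$ be the least $j\ge0$ with $D_j(f)\le2^{j/2}t_\ell$. It is nondecreasing in $\ell$. If $j_\ell(f)=j\ge1$, then $t_\ell<2^{-(j-1)/2}D_{j-1}(f)$. For a given $j$, the sum of all such $t_\ell$ is at most twice this bound. Using $t_{\ell-1}=Kt_\ell$ and treating $j=0$ separately, we get
$$J(f):=\sum_\ell t_{\ell-1}2^{j_\ell(f)}\le2t_0+4KB.\tag{6}$$

Let $E_\ell(f)=\sum_i\min(w_i(f)^2/t_\ell^2,1)$. For each $i$, sum the two geometric series on either side of $|w_i(f)|$. This gives
$$\sum_\ell t_\ell E_\ell(f)\le4\|w(f)\|_1\le4B.\tag{7}$$

Let $\pi_\ell f$ minimize $E_\ell$ over the cell $A_{j_\ell(f)}(f)$, with ties broken by a fixed order. On $y$, the function $f-\pi_\ell f$ equals $[u(f)-u(\pi_\ell f)]+w(f)-w(\pi_\ell f)$. Since $E_\ell(\pi_\ell f)\le E_\ell(f)$,
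$$\sum_i\min\left(\frac{(f-\pi_\ell f)(y_i)^2}{t_\ell^2},1\right)\le3\cdot2^{j_\ell(f)}+6E_\ell(f).$$
Define the function $\Theta_f=\sum_\ell\theta_\ell(f-\pi_\ell f)$ on $\mathcal X$. Since $\theta_\ell(s)\le t_{\ell-1}\min(s^2/t_\ell^2,1)$, inequalities (6) and (7) imply
$$nP_y\Theta_f\le6t_0+36KB.\tag{8}$$

*Step 2: transfer to $x$.* Each $\theta_\ell$ is nondecreasing in $|s|$ and satisfies $\theta_\ell(2s)\le4\theta_\ell(s)$. Hence $\theta_\ell(s+s')\le4\theta_\ell(s)+4\theta_\ell(s')$. Moreover,
$$\sum_\ell\theta_\ell(s)\le5|s|.$$
Indeed, the levels with $t_\ell\ge|s|$ contribute at most $2|s|$, and so do those with $t_{\ell-1}\le|s|$. At most one level remains, and it contributes at most $|s|$.

Let $I$ be a set of $k-1$ levels, and put $H(z)=\sum_{\ell\in I}\theta_\ell(z_\ell)$ for $z\in\mathbb R^I$. The preceding inequalities give $H(z)\le4H(z')+20\|z-z'\|_\infty$. Thus
$$\Psi(z)=\inf_{z'}\big\{4H(z')+20\|z-z'\|_\infty\big\}$$
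is 20-Lipschitz and satisfies $H\le\Psi\le4H$. With $z_\ell=f-\pi_\ell f$, the function $\Psi(z)/40$ is a 1-Lipschitz function of the $k$ critics $f$ and $(\pi_\ell f)_{\ell\in I}$. It therefore belongs to $\mathcal G_k$, and
$$P_xH(z)\le P_x\Psi(z)\le P_y\Psi(z)+40\eta\le4P_yH(z)+40\eta.$$
Split the $L$ levels into $4K$ such sets and sum. We obtain
$$P_x\Theta_f\le4P_y\Theta_f+160K\eta.\tag{9}$$

*Step 3: clipped increments.* Set $\pi_0f=0$ and $z_\ell=f-\pi_\ell f$ for $0\le\ell\le L$. Let $v_\ell^f$ be the function $\pi_\ell f-\pi_{\ell-1}f=z_{\ell-1}-z_\ell$, clipped to $[-2t_{\ell-1},2t_{\ell-1}]$. We claim that, pointwise,
$$\Big|f-\sum_\ell v_\ell^f\Big|\le t_L+7\Theta_f,\qquad\sum_\ell\frac{(v_\ell^f)^2}{t_{\ell-1}}\le\frac4{t_0}+8\Theta_f.\tag{10}$$

Note that $|z_0|\le t_0$. If $|z_\ell|\le t_\ell$ for every $\ell$, no clipping occurs and $f-\sum_\ell v_\ell^f=z_L$. Otherwise, let $\tau$ be the first level with $|z_\tau|>t_\tau$. Then
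$$f-\sum_\ell v_\ell^f=(z_{\tau-1}-v_\tau^f)-\sum_{\ell>\tau}v_\ell^f.$$
Clipping at level $\tau$ is 1-Lipschitz and fixes $z_{\tau-1}$, so the first term has absolute value at most $\min(|z_\tau|,3t_{\tau-1})$. The second has absolute value at most $4t_\tau$. Since $\theta_\tau(z_\tau)=\min(|z_\tau|,t_{\tau-1})\ge t_\tau$, the first claim follows.

For the second claim, put $\chi_\ell(s)=\min(s^2/t_{\ell-1},t_{\ell-1})$, which is at most $|s|$. Then
$$(v_\ell^f)^2/t_{\ell-1}\le4\chi_\ell(z_{\ell-1})+4\chi_\ell(z_\ell).$$
We have $\chi_\ell\le\theta_\ell$, and $\chi_\ell\le\theta_{\ell-1}$ when $\ell\ge2$. Also $\chi_1(z_0)\le1/t_0$. Summing over $\ell$ proves (10).

*Step 4: chaining on $x$.* Let $V_{\ell,j}$ be the set of vectors $(v_\ell^f(x_i))_{i\le n}$ with $j_\ell(f)=j$. The partitions are nested, so such a vector is determined by the cell $A_j(f)$ and, if $\ell\ge2$, by $j_{\ell-1}(f)\in\{0,\dots,j\}$. Hence $|V_{\ell,j}|\le(j+1)2^{2^j}\le4^{2^j}$. Define
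$$Z_\ell=\sum_{j\ge0}\sum_{v\in V_{\ell,j}}\exp\left(\frac{\langle\epsilon,v\rangle}{t_{\ell-1}}-\frac{\|v\|_2^2}{2t_{\ell-1}^2}-3\cdot2^j\right).$$
Since $\cosh s\le e^{s^2/2}$, we have $\mathbb EZ_\ell\le\sum_j(4e^{-3})^{2^j}\le1$. Thus $\mathbb E\log Z_\ell\le0$. Every $v\in V_{\ell,j}$ satisfies
$$\langle\epsilon,v\rangle\le\frac{\|v\|_2^2}{2t_{\ell-1}}+3t_{\ell-1}2^j+t_{\ell-1}\log Z_\ell.$$
Combining this with (5) and (10) gives, for every $f$,
$$\sum_i\epsilon_if(x_i)\le3n\zeta+11nP_x\Theta_f+3J(f)+\sum_\ell t_{\ell-1}\log Z_\ell.$$
By (5), (6), (8) and (9), the first three terms total at most $C(n\zeta+KB+nK\eta)$, uniformly in $f$. The last term does not depend on $f$ and has nonpositive expectation. Take the supremum over $f$, take expectations, and divide by $n$. $\square$

*Proof of Theorem 3.3.* Symmetrization gives $\mathbb E\Gamma_{\mathcal F}\le2\,\mathbb Eb_S(\mathcal F)$. Changing one training point changes $\Gamma_{\mathcal F}-2b_S(\mathcal F)$ by at most $6/n$. Hence, with probability at least $1-\delta$,
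$$\Gamma_{\mathcal F}(S)\le2b_S(\mathcal F)+6\sqrt{\log(1/\delta)/(2n)}.\tag{11}$$

Fix such an $S$ and any $Q$. Put $\mathcal G=\{(f-Qf)/2:f\in\mathcal F\}$. This family is $[-1,1]$-valued, $\mathcal G_k\subseteq\mathcal F_k$, and
$$b_S(\mathcal F)\le2b_S(\mathcal G)+n^{-1/2}.\tag{12}$$
Let $y,y'$ be independent fake batches of size $n$. By Jensen's inequality, symmetry, and the triangle inequality through $P_n$,
$$\mathbb Eb_y(\mathcal G)\le\frac12\,\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\epsilon_i\big(f(y_i)-f(y_i')\big)=\frac12\,\mathbb E\,d_{\mathcal F}(P_y,P_{y'})\le\widehat{\mathcal R}_{\mathcal F}(Q).$$
Apply Lemma A.3 with $x=S$ and average over $y$. Since $\widehat{\mathcal R}_{\mathcal F}\le\widehat{\mathcal R}_{\mathcal F_k}$,
$$b_S(\mathcal G)\le C\big(K\widehat{\mathcal R}_{\mathcal F_k}(Q)+K^{-kK}+n^{-1/2}\big).$$
The theorem follows from (12), (11), (2) and (1). $\square$

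### A.4. Proof of Theorem 3.4

(i) Let $P$ be uniform on a set $U$ of size $n^2$, and let $\mathcal X=U\sqcup(U^n\times\{1,\dots,n\})$. For $A\subseteq U$, define
$$f_A(u)=\mathbf 1[u\in A],\qquad f_A(S,i)=\mathbf 1[i\le nP_n(A)],$$
where $P_n$ is the empirical measure of $S\in U^n$. Take $\mathcal F=\{\pm f_A\}$, and let $Q^S$ be uniform on $\{S\}\times\{1,\dots,n\}$. Then $Q^Sf_A=P_nf_A$ for all $A$.

Every element of $\mathcal F_1$ has the form $c'+cf_A$ with $|c|\le1$. Thus $d_{\mathcal F_1}(P_n,Q_n^S)$ is at most the Kolmogorov distance between $Q^S$ and $Q^S_n$. This exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990), so its expectation is at most $2/\sqrt n$. Taking $A$ to be the set of training points gives $d_{\mathcal F}(P,Q^S)\ge1-1/n$.

(ii) Put $q=L^2\ge4$, $M=L^{16}\ge256q^4$ and $a=r/(12k)$. For $1\le\ell\le L$, let
$$p_\ell=\tfrac12M^{\ell-L},\qquad\gamma_\ell=p_\ell/q^2,\qquad t_\ell=aq/p_\ell.$$
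Then $\sum_\ell p_\ell\le1$ and $t_\ell\gamma_\ell=a/q$. Since $aM^L\le1$, we also have $t_\ell\le2q/M\le1$.

Take disjoint sets $U_\ell$ of size $\lceil4np_\ell\rceil$, and let $U=\{o\}\sqcup\bigsqcup_\ell U_\ell$. The distribution $P$ spreads mass $p_\ell$ uniformly on $U_\ell$ and puts the remaining mass on $o$.

*Step 1: windows.* A *node* of level $\ell$ is a tuple $\omega=(A_1,\dots,A_{\ell-1})$ with $A_j\subseteq U_j$. Since $\sum_{j<\ell}p_j\le2p_\ell/M$, there are at most $\exp(8np_\ell/M+L)$ of them. For each node, draw an independent uniformly random map $h_\omega:U_\ell\to\{1,\dots,q^2\}$. Set $B_\omega^s=\{h_\omega\le s\}$ for $s=0,\dots,q$, and call $B_\omega=B_\omega^q$ the *window* of $\omega$.

The *test sets* of level $\ell$ are the sets $B_\omega^s$, with nominal mass $s\gamma_\ell$, and the intersections $B_\omega\cap B_{\omega'}$ for $\omega\ne\omega'$, with nominal mass $\gamma_\ell$. Their number is at most
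$$(q+2)e^{2L}\exp\big(np_\ell/(16q^4)\big).$$
Call a probability measure on $U$ *regular* if, at every level $\ell$, it gives each test set a mass within $\gamma_\ell$ of the nominal one.

By Hoeffding's inequality, the $P$-mass of a given test set deviates from its nominal mass by more than $\gamma_\ell/2$ with probability at most $2\exp(-2np_\ell/q^4)$. For large $n$, a union bound lets us fix maps $h_\omega$ for which no such deviation occurs.

By Bernstein's inequality, the empirical mass of a test set under $n$ draws from $P$ deviates from its $P$-mass by more than $\gamma_\ell/2$ with probability at most $2\exp(-np_\ell/(12q^4))$. A second union bound shows that this empirical measure is regular with probability $1-o(1)$.

*Step 2: critics and generators.* Let $\mathcal X=U\sqcup(U^n\times U)$ and $Q^S=\delta_S\otimes P$. A *path* is a tuple $(A_1,\dots,A_L)$ with $A_\ell\subseteq B_{\omega_\ell}$, where $\omega_\ell=(A_1,\dots,A_{\ell-1})$. Its critic vanishes at $o$ and at every $(S,o)$. For $u\in U_\ell$, it is given by
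$$f(u)=t_\ell\mathbf 1[u\in A_\ell],\qquad f(S,u)=t_\ell\mathbf 1[u\in B_{\omega_\ell}^{s}],\qquad s=\min\big(q,\lfloor P_n(A_\ell)/\gamma_\ell\rfloor\big).$$
Let $\mathcal F$ consist of these critics and their negatives. From now on, assume that $P_n$ is regular. Then $P_n(A_\ell)\le(q+1)\gamma_\ell$, so
$$|P_n(A_\ell)-s\gamma_\ell|\le\gamma_\ell.\tag{13}$$

*Step 3: the empirical risk.* Write $Q_n^S=\delta_S\otimes\mu$, and suppose first that $\mu$ is regular. Consider an element $\psi(\mathbf f)$ of $\mathcal F_k$, with $\mathbf f=(f_1,\dots,f_k)$. We may assume that $\psi(0)=0$ and, absorbing signs into $\psi$, that each $f_j$ is the critic of a path.

At level $\ell$, group the $k$ paths according to their node. For a group $G$, let $\mathbf f_G$ be $\mathbf f$ with the coordinates outside $G$ set to zero. On both $U_\ell$ and $\{S\}\times U_\ell$, the vector $\mathbf f_G$ vanishes outside the group's window.

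Replace $\psi(\mathbf f)$ by $\sum_G\psi(\mathbf f_G)$ on this level. There is no error at a point lying in at most one of the groups' windows. At a point lying in $j\ge2$ of them, the error is at most $(j+1)t_\ell\le3\binom j2t_\ell$. Under each of the two regular measures, the integrated error is therefore at most
$$3t_\ell\binom k2\cdot2\gamma_\ell\le3k^2a/q.$$

We now compare the real and fake integrals of $\psi(\mathbf f_G)$ on this level, for a group with node $\omega$.

- If all paths in $G$ have the same set $A_\ell$, the two integrals are $cP_n(A_\ell)$ and $c\mu(B_\omega^s)$, for a common $c$ with $|c|\le t_\ell$. By (13) and regularity, they differ by at most $2t_\ell\gamma_\ell=2a/q$.
- Otherwise the group splits. The two integrals then differ by at most $t_\ell(P_n(B_\omega)+\mu(B_\omega))\le2(q+1)a/q\le3a$.

Each split increases the number of groups, so there are at most $k-1$ splits over all levels. Using $q=L^2$ and $2\le k\le L$, we conclude that
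$$d_{\mathcal F_k}(P_n,Q_n^S)\le L(6k^2+2k)a/q+3ka\le10ka.$$
The measure $\mu$ fails to be regular with probability $o(1)$, and $d_{\mathcal F_k}\le2$ always. Hence $\widehat{\mathcal R}_{\mathcal F_k}(Q^S)\le12ka=r$ for large $n$.

*Step 4: the true distance.* Define a path recursively by $A_\ell=B_{\omega_\ell}\setminus\{x_1,\dots,x_n\}$, and let $f$ be its critic. At every level $P_n(A_\ell)=0$, so $s=0$ and $Q^Sf=0$. Each point of $U_\ell$ has $P$-mass at most $1/(4n)$. Therefore
$$P(A_\ell)\ge P(B_{\omega_\ell})-\tfrac14P_n(B_{\omega_\ell})\ge(q-1)\gamma_\ell-\tfrac14(q+1)\gamma_\ell\ge\tfrac14q\gamma_\ell.$$
It follows that
$$d_{\mathcal F}(P,Q^S)\ge Pf=\sum_\ell t_\ell P(A_\ell)\ge\frac{La}4=\frac{Lr}{48k}.\qquad\square$$
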